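\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\title{Globally Optimal Opportunistic Scheduling with\\ Non-convex Objectives over Independent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study opportunistic scheduling of $d$ users whose channels are independent and have arbitrary unknown laws. The goal is to minimize a sum of non-convex Lipschitz costs of the users' time averages, subject to a fixed number of linear constraints. Earlier convergence time bounds for this problem concern stationary points. We show that the global optimum can be approached in polynomial time. If an optimal policy gives each user an $O(1/d)$ share of the slots, a linear program and a rounding step achieve error $O(\log d/d)$, while error $d^{-1-\xi}$ is NP-hard for every $\xi>0$. With no condition on the shares, error $\eps$ is achieved in computation time $(d/\eps)^{O(1/\sqrt\eps)}$, and the square root is optimal under the exponential time hypothesis. The realized time average converges in $O((d+\log(1/\eps))/\eps^3)$ slots, and every algorithm needs $\Omega(d/\eps^3)$. Without independence, even a fixed constant error is NP-hard. The algorithms rest on a description of the capacity region, accurate to a factor $1+\pi^2/K^2$, by $K$ budgets that are additive over the users.
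\end{abstract}

\section{Introduction}

A base station serves $d$ users over time slots $t\in\{0,1,2,\dots\}$. At the start of slot $t$ it sees a vector $S[t]=(S_1[t],\dots,S_d[t])$ of channel states. A state $s$ of user $i$ comes with a finite, possibly empty, list $\mathcal Y_i(s)\subset\mathbb Q^p$ of \emph{outcomes} $y$, normalized so that $\|y\|_1\le1$. An outcome can be a transmission rate ($p=1$), or a rate together with the power spent on it ($p=2$). The station either idles, or serves one user $i$ and picks an outcome in $\mathcal Y_i(S_i[t])$. The decision is recorded as $x_t=(x_t^1,\dots,x_t^d)\in\mathbb R^{dp}$, where block $i$ is the chosen outcome and the other blocks vanish. Let $\mathcal X_{S[t]}$ be the set of available decisions, and let $\overline x_T=\frac1T\sum_{t<T}x_t$.

A \emph{policy} is a randomized rule that maps the current state vector to a decision. The \emph{share} of a user under a policy is the probability that it is served. The \emph{capacity region} $\Gamma$ is the set of mean decisions of all policies. It is a compact convex subset of the unit $\ell_1$ ball. The station wants to drive $\overline x_T$ to a solution of
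\begin{align}
\min\quad & f(\gamma)=\textstyle\sum_{i=1}^d f_i(\gamma^i)\label{p1}\\
\text{s.t.}\quad & \gamma\in\Gamma,\qquad \dotp{\mathbf a_j}{\gamma}\le b_j,\quad j=1,\dots,N.\label{p2}
\end{align}
We abbreviate the linear constraints as $\mathbf A\gamma\le\mathbf b$ and write $f^*$ for the optimal value.

\begin{assumption}\label{ass}
The variables $S_i[t]$ are mutually independent, and the law of $S_i[t]$ does not depend on $t$. Each $f_i:\mathbb R^p\to\mathbb R$ is $1$-Lipschitz in the $\ell_1$ norm, $\|\mathbf a_j\|_\infty\le1$ for all $j$, and \eqref{p1}--\eqref{p2} is feasible.
\end{assumption}

No convexity, smoothness or constraint qualification is assumed. The laws may differ from user to user, and the algorithm is \emph{statistics-unaware}: it does not know them.

\begin{definition}
The error of $\gamma\in\mathbb R^{dp}$ is
\[
\err(\gamma)=\max\Big\{0,\ f(\gamma)-f^*,\ \max_j\big(\dotp{\mathbf a_j}{\gamma}-b_j\big)\Big\}.
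\]
An algorithm is $\eps$-near globally optimal with convergence time $T_\eps$ if $\E[\err(\overline x_T)]\le\eps$ for all $T\ge T_\eps$.
\end{definition}

The function $\err$ is $1$-Lipschitz in $\ell_1$ and is at most $2$ on the unit ball. It measures the total cost of all users, and it is applied to the realized time average.

\subsection{Scheduling with convex objectives}

The convex case is well understood. Gradient scheduling is asymptotically optimal \cite{stolyar}, and drift-plus-penalty has convergence time $O(1/\eps^2)$ \cite{neelybook}. For smooth costs and no linear constraints, the work \cite{neely17} shows that a Frank--Wolfe rule makes $f(\E[\overline x_T])-f^*$ of order $\log T/T$, and \cite{neely20} proves a matching converse. Wei and Neely \cite{wn} handle linear constraints by combining the Frank--Wolfe rule with virtual queues.

\subsection{Non-convex objectives and global optimality}

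Inelastic traffic leads to sigmoidal utilities $U_i=-f_i$, which are small until the throughput passes a threshold. The work \cite{neely10} reaches a local optimum for such objectives, provided that its time averages converge. Wei and Neely \cite{wn}, whose paper is our starting point, remove that proviso. They obtain an expected Frank--Wolfe gap of $\eps$ in $O(1/\eps^3)$ slots, or $O(1/\eps^2)$ under Slater's condition, for general decision sets and smooth costs.

For sigmoidal utilities, stationarity can say very little. Call a channel \emph{ON/OFF} if its outcome list is either $\{1\}$ or empty. Let each user be ON with probability $1/d$, and let $U_i(\gamma)=(\gamma-\frac3{4d})_+$. The origin is stationary and has utility zero. The optimal utility tends to $\max_{0\le h\le1}(1-e^{-h}-3h/4)\approx0.034$ as $d\to\infty$.

Global guarantees are known for static networks. The work \cite{lms} is asymptotically optimal for many users. More generally, replacing each $f_i$ by its convex envelope costs about one user per coupling constraint \cite{ae,ub,dd}. This argument fails under fading, because $\Gamma$ can have exponentially many facets. In the example above, the concave envelope of $U_i$ on $[0,1/d]$ is $\gamma/4$, and the relaxed utility tends to $(1-1/e)/4\approx0.158$. The gap stays constant although every user is small. Other global methods use branch and bound with no polynomial guarantee \cite{mmp}, or treat a particular admission problem with stochastically ordered channels \cite{dpg}. We know of no earlier polynomial-time approximation scheme for \eqref{p1}--\eqref{p2}, even for ON/OFF channels.

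The closest structural results come from auction theory. Border's theorem \cite{border91,border07,ckm} characterizes the winning probabilities that can be offered to independent bidders. The works \cite{cdw,alaei} give efficient feasibility tests, and hence algorithms for convex objectives. Both \cite{cdw} and \cite{aks} reduce Border's inequalities to a one-dimensional family that depends on the point being tested. The work \cite{aks} also characterizes optimal auctions for nonlinear objectives under a regularity condition. Our Lemma \ref{lem:budget} starts from a Legendre-dual form of these one-dimensional tests. In that form the conditions are additive over the users, and a short fixed list of them suffices for all systems.

\subsection{Contributions}

In this summary $p$ and $N$ are fixed.
\begin{itemize}
\item If some optimal policy has shares $O(\eps/\log(1/\eps))$, then $\eps$-near global optimality is achieved with computation polynomial in $d$ and $1/\eps$ (Theorem \ref{thm:main}(a)). Shares of order $1/d$ thus give error $O(\log d/d)$, within a logarithm of the bound for a single static link. Error $d^{-1-\xi}$ is NP-hard for the same systems (Theorem \ref{thm:hard}(a)).
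\item For every system, computation time $(d/\eps)^{O(1/\sqrt\eps)}$ suffices (Theorem \ref{thm:main}(b)). Under the exponential time hypothesis, the exponent cannot be lowered to $\eps^{-1/2+\xi}$. For correlated channels there is no approximation scheme unless P${}={}$NP (Theorem \ref{thm:hard}(b),(c)).
\item In both cases the convergence time is $O((d+\log(1/\eps))/\eps^3)$. Every statistics-unaware algorithm needs $\Omega(d/\eps^3)$ slots (Theorem \ref{thm:time}), so the bound is optimal up to a constant when $d\ge\log(1/\eps)$.
\item The approximation scheme extends to discontinuous monotone utilities, with a relative loss $O(\eps)$ in the rates. With a larger exponent, it also extends to any number of users per slot (Section \ref{sec:ext}).
\end{itemize}
Our model is narrower than that of \cite{wn}: the cost is separable, the channels are independent, and users interact only by competing for slots.

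\section{Algorithm}\label{sec:alg}

Fix $\eps\in(0,1/3]$ and a large absolute constant $C_0$, and set
\[
K=\Big\lceil\frac{\pi}{\sqrt\eps}\Big\rceil,\qquad
\delta=\frac{\eps}{N+\ln(1/\eps)},\qquad
n=\Big\lceil\frac{C_0(dp+\ln(1/\eps))}{\eps^2}\Big\rceil,\qquad V=\frac1\eps .
\]
Distances to sets are taken in $\ell_1$, and $O(\cdot)$ hides absolute constants.

An \emph{$n$-point system} is one in which the users are independent and each state is uniform on a list of $n$ states, repetitions allowed. We identify each list with $[n]=\{1,\dots,n\}$. A \emph{plan} $z$ for user $i$ consists of numbers $z(s,y)\ge0$, for $s\in[n]$ and $y\in\mathcal Y_i(s)$, such that $\rho_z(s):=\sum_yz(s,y)\le1$. It asks that the user receive outcome $y$ with probability $z(s,y)$ when its own state is $s$. Put
\[
\gamma_z=\frac1n\sum_{s,y}z(s,y)\,y,\qquad \nu_z(E)=\frac1n\sum_{s\in E}\rho_z(s)\quad(E\subseteq[n]).
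\]
The share of the plan is $\nu_z([n])$, and it is at least $\|\gamma_z\|_1$. For $\lambda\in[0,1]$, define the \emph{load} of the plan and the \emph{budget} by
\begin{equation}\label{eq:load}
\varphi_\lambda(z)=\max_{E\subseteq[n]}\Big\{\nu_z(E)+\lambda\ln\Big(1-\frac{|E|}n\Big)\Big\},\qquad
B(\lambda)=1-\lambda+\lambda\ln\lambda,
\end{equation}
with $0\ln0=0$. The load lies between $0$ and the share, and it is nonincreasing in $\lambda$. Only the values
\[
\lambda_k=\sin^2\frac{k\pi}{2K},\qquad k=0,\dots,K-1,
\]
are used. The algorithm has three steps.

\begin{enumerate}
\item \textbf{Sampling.} Act arbitrarily for $n$ slots. Form the $n$-point system in which the list of user $i$ is $S_i[0],\dots,S_i[n-1]$. Call its capacity region $\widehat\Gamma$.
\item \textbf{Planning.} Run one of the two planners below with $\mathbf b'=\mathbf b+\eps\mathbf 1$. It returns plans $z_1,\dots,z_d$. Set $\widehat\gamma=(\gamma_{z_1},\dots,\gamma_{z_d})$, or $\widehat\gamma=0$ if the planner finds no solution.
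\item \textbf{Tracking.} Start from virtual queues $\mathbf Q(n)=0\in\mathbb R^{dp}$. In each slot $t\ge n$, choose
\[
x_t\in\operatorname*{argmin}_{x\in\mathcal X_{S[t]}}\dotp{\mathbf Q(t)}{x},
\]
and obtain $\mathbf Q(t+1)$ by clipping each entry of $\mathbf Q(t)+x_t-\widehat\gamma$ to $[-V,V]$.
\end{enumerate}

Step 3 is the usual gradient form of Blackwell approachability \cite{abh,ad}. Like the algorithm of \cite{wn}, it solves one linear subproblem per slot. The new work is in Step 2. Both planners cover $[-1,1]^p$ by $O(dp/\eps)^p$ closed cubes, called \emph{cells}, of $\ell_1$ diameter at most $\eps/d$. Let $g_C$ be the center of cell $C$, and let $\mathbf a_j^i$ be block $i$ of $\mathbf a_j$.

\paragraph{The LP planner.} For each user $i$, choose weights $\omega_{iC}\ge0$ with $\sum_C\omega_{iC}=1$. For each positive weight, choose a plan $z_{iC}$ with share at most $\delta$ and $\gamma_{z_{iC}}\in C$. Make these choices to solve
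\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&\textstyle\sum_{i,C}\omega_{iC}\,f_i(g_C)\\
\text{s.t.}\quad&\textstyle\sum_{i,C}\omega_{iC}\,\varphi_{\lambda_k}(z_{iC})\le B(\lambda_k),&&k=0,\dots,K-1,\\
&\textstyle\sum_{i,C}\omega_{iC}\,\dotp{\mathbf a_j^i}{\gamma_{z_{iC}}}\le b_j',&&j=1,\dots,N.
\end{aligned}
\end{equation}
Then select one plan per user by the rounding procedure of Lemma \ref{lem:round}.

\paragraph{The DP planner.} An \emph{option} for user $i$ is a cell $C$ and a vector $c\in\{0,\dots,\lceil d/\eps\rceil\}^K$ such that some plan $z$ has $\gamma_z\in C$ and $\varphi_{\lambda_k}(z)\le c_k\eps/d$ for all $k$. Store one such plan. The cost of the option is $f_i(g_C)$. Its \emph{label} consists of the $K$ numbers $c_k\eps/d$ and the $N$ numbers $\dotp{\mathbf a_j^i}{g_C}$, the latter rounded down to multiples of $\eps/d$. Dynamic programming over the users finds, for each possible sum of labels, the cheapest choice of one option per user. Return the cheapest choice whose label sum exceeds none of the bounds $B(\lambda_k)$ and $b'_j$ by more than $\eps$.

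\paragraph{Computation.} The condition $\varphi_\lambda(z)\le c$ bounds, for each $l$, the sum of the $l$ largest values of $\rho_z$. That sum equals $\min_\theta\{l\theta+\sum_s(\rho_z(s)-\theta)_+\}$, so the condition has a linear description of polynomial size. Hence options can be recognized by linear programming. Multiplying the conditions on $z_{iC}$ by $\omega_{iC}$ turns \eqref{eq:lp} into a linear program in $\omega_{iC}$, $\omega_{iC}z_{iC}$ and auxiliary variables.

We assume that each $f_i$ can be evaluated in polynomial time. Running times omit a factor polynomial in the length of the input to the planner. The numbers $\lambda_k$, $B(\lambda_k)$ and $-\ln(1-l/n)$ are rounded up to rationals, keeping their order, with relative error at most $\eps$. This preserves the stated properties of the loads and Lemma \ref{lem:budget}(a). It multiplies the right side of \eqref{eq:budget} by $1+O(\eps)$, so we do not mention it again.

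\section{Performance bounds}

\subsection{Preliminaries}

Fix an $n$-point system with region $\widehat\Gamma$. For sets $E_1,\dots,E_d\subseteq[n]$, let
\[
P(E_1,\dots,E_d)=1-\prod_i\big(1-|E_i|/n\big)
\]
be the probability that $S_i\in E_i$ for some $i$. The \emph{excess} of plans $z_1,\dots,z_d$ is
\[
\mathcal E=\max_{E_1,\dots,E_d}\Big\{\sum_i\nu_{z_i}(E_i)-P(E_1,\dots,E_d)\Big\}\ge0 .
\]
A policy induces a plan for each user, by conditioning on that user's state. The first lemma is a quantitative form of Border's theorem, with the network flow proof of \cite{ckm}.

\begin{lemma}\label{lem:flow}
The plans induced by a policy have excess zero. Conversely, any plans satisfy $\dist((\gamma_{z_1},\dots,\gamma_{z_d}),\widehat\Gamma)\le\mathcal E$.
\end{lemma}

\begin{proof}
Join a source to each pair $(i,s)$ by an arc of capacity $\rho_{z_i}(s)/n$. Join $(i,s)$ to each $\mathbf s\in[n]^d$ with $s_i=s$ by an arc of infinite capacity. Join each $\mathbf s$ to a sink by an arc of capacity $n^{-d}$. Read $n^d$ times the flow from $(i,s_i)$ to $\mathbf s$ as the probability of serving $i$ in state $\mathbf s$. Flows then correspond to service rules whose conditional service probabilities satisfy $\rho'_i(s)\le\rho_{z_i}(s)$.

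The cheapest cut whose source side contains exactly the pairs with $s\in E_i$ has capacity $\sum_i\nu_{z_i}([n]\setminus E_i)+P(E_1,\dots,E_d)$. So the maximum flow is $\sum_i\nu_{z_i}([n])-\mathcal E$. Plans induced by a policy saturate the source arcs, which proves the first claim.

For the second, serve users according to a maximum flow. When user $i$ is served in state $s$, choose $y$ with probability proportional to $z_i(s,y)$. Since $\|y\|_1\le1$, the mean of this policy is within $\frac1n\sum_{i,s}(\rho_{z_i}(s)-\rho_i'(s))=\mathcal E$ of $(\gamma_{z_1},\dots,\gamma_{z_d})$.
\end{proof}

The next lemma replaces the $2^{nd}$ inequalities behind the excess by $K$ additive ones. Neither $K$ nor the budgets depend on $d$ or on the channel laws.

\begin{lemma}\label{lem:budget}
(a) Plans of excess zero satisfy $\sum_i\varphi_\lambda(z_i)\le B(\lambda)$ for all $\lambda\in[0,1]$.

(b) Let $\alpha,\eta\ge0$, and suppose that $\sum_i\varphi_{\lambda_k}(z_i)\le(1+\alpha)B(\lambda_k)+\eta$ for $k=0,\dots,K-1$. Then, for all $E_1,\dots,E_d$,
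\begin{equation}\label{eq:budget}
\sum_i\nu_{z_i}(E_i)\le(1+\alpha)\Big(1+\frac{\pi^2}{K^2}\Big)P(E_1,\dots,E_d)+\eta .
\end{equation}
In particular, $\mathcal E\le\eta+\eps$ when $\alpha=0$.
\end{lemma}

\begin{proof}
Given the sets $E_i$, put $h=-\sum_i\ln(1-|E_i|/n)\in[0,\infty]$, so that $P=1-e^{-h}$.

(a) For $\lambda>0$, the line $B(\lambda)+\lambda h$ is tangent to the concave function $1-e^{-h}$, and $B(0)=1$. Hence $\sum_i\nu_{z_i}(E_i)\le P\le B(\lambda)+\lambda h$. Choose each $E_i$ to attain the maximum in \eqref{eq:load}, and subtract $\lambda h$.

(b) The hypothesis also holds at $\lambda_K=1$, because $\nu_z(E)\le|E|/n\le-\ln(1-|E|/n)$ gives $\varphi_1=0=B(1)$. So for every $k\le K$,
\[
\sum_i\nu_{z_i}(E_i)\le\sum_i\varphi_{\lambda_k}(z_i)+\lambda_kh\le(1+\alpha)\big(B(\lambda_k)+\lambda_kh\big)+\eta .
\]
If $h=\infty$, take $k=0$. Otherwise write $q=e^{-h}=\sin^2\theta$ with $\theta\in(0,\pi/2]$. Round $\theta$ to a multiple $k\pi/(2K)$, downward if $\theta\le\pi/4$ and upward otherwise. The derivative $\sin2v$ of $\sin^2v$ decreases as $v$ moves away from $\pi/4$. Hence
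\[
|\lambda_k-q|\le\frac{\pi}{2K}\sin2\theta=\frac\pi K\sqrt{q(1-q)} .
\]
Using $\ln v\le v-1$, we get
\[
B(\lambda_k)+\lambda_kh-P=q-\lambda_k+\lambda_k\ln\frac{\lambda_k}q\le\frac{(\lambda_k-q)^2}{q}\le\frac{\pi^2}{K^2}P .\qedhere
\]
\end{proof}

\subsection{Accuracy of the planners}

A Shapley--Folkman argument would round \eqref{eq:lp} at the price of $K+N$ users. Because the loads are monotone in $k$, the price $K$ can be reduced to $O(\log K)$. The proof uses repeated grouping, in the manner of Karmarkar and Karp \cite{kk}.

\begin{lemma}\label{lem:round}
Suppose that each user has finitely many options. Let option $o$ have a cost, loads $\delta\ge\varphi_o(0)\ge\dots\ge\varphi_o(K-1)\ge0$, and $N$ constraint values in $[-\delta,\delta]$. Let $\omega_o\ge0$ be weights that sum to one for each user. In polynomial time one can choose one option per user such that, compared with the weighted totals, the cost does not increase, and each load and constraint value increases by at most $O(\delta(N+\log K))$.
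\end{lemma}

\begin{proof}
For the current weights, let $F=\{o:0<\omega_o<1\}$ and $m=|F|$. A user with an option in $F$ has at least two, so there are at most $m/2$ such users.

First consider all nonnegative weights with the same user sums, total loads and total constraint values. Move to a vertex of this polytope of least cost. It has at most $d+K+N$ nonzero weights, so $m\le2(K+N)$.

Repeat the following while $m\ge8(N+1)$. Let $\Sigma(k)=\sum_{o\in F}\varphi_o(k)\in[0,m\delta]$. Group the indices $k$ by the value of $\lfloor\Sigma(k)/(8\delta)\rfloor$, and pick one representative in each of the at most $m/8+1$ groups. Vary the weights in $F$, keeping them nonnegative and preserving the user sums, the constraint values and the loads of the representatives. Move to a vertex of least cost. The number of nonzero weights left in $F$ is at most
\[
m/2+N+m/8+1\le3m/4 .
\]
Let $k$ have representative $k'$. The differences $\varphi_o(k)-\varphi_o(k')$ all have the same sign, and each weight changes by at most one. Load $k'$ is preserved, so load $k$ changes by at most
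\[
\sum_{o\in F}|\varphi_o(k)-\varphi_o(k')|=|\Sigma(k)-\Sigma(k')|<8\delta .
\]

After $O(\log K)$ rounds, fewer than $4(N+1)$ users have fractional weights. Give each of them its cheapest option of positive weight. This does not increase the cost, and it changes each load and constraint value by at most $8(N+1)\delta$.
\end{proof}

\begin{theorem}\label{thm:plan}
In any $n$-point system, let $\gamma^\circ\in\widehat\Gamma$ satisfy $\mathbf A\gamma^\circ\le\mathbf b'$. The DP planner runs in time $(dp/\eps)^{O(p+N+1/\sqrt\eps)}$, and its output satisfies
\begin{equation}\label{eq:acc}
\dist(\widehat\gamma,\widehat\Gamma)\le\eta,\qquad f(\widehat\gamma)\le f(\gamma^\circ)+\eta,\qquad\mathbf A\widehat\gamma\le\mathbf b'+\eta\mathbf1
\end{equation}
with $\eta=O(\eps)$. The LP planner runs in time $(dp/\eps)^{O(p)}$. It has the same guarantee if $\gamma^\circ$ is the mean of a policy whose shares are at most $\delta$.
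\end{theorem}

\begin{proof}
Let $z_i^\circ$ be the plans induced by a policy with mean $\gamma^\circ$, and let $C_i$ be a cell containing $\gamma_{z_i^\circ}$. By Lemmas \ref{lem:flow} and \ref{lem:budget}(a), these plans meet all budgets. Also $\sum_if_i(g_{C_i})\le f(\gamma^\circ)+\eps$.

For the DP planner, round the loads of $z_i^\circ$ up to multiples of $\eps/d$. With the cells $C_i$, this gives options whose label sum is accepted. So the planner returns options of cost at most $f(\gamma^\circ)+\eps$. Passing from cell centers to the stored plans moves the whole vector by at most $\eps$. Thus $f(\widehat\gamma)\le f(\gamma^\circ)+2\eps$ and $\mathbf A\widehat\gamma\le\mathbf b'+3\eps\mathbf1$. The stored plans exceed each budget by at most $\eps$, so Lemmas \ref{lem:budget}(b) and \ref{lem:flow} give $\dist(\widehat\gamma,\widehat\Gamma)\le2\eps$. Each user has $(dp/\eps)^{O(p+K)}$ options, and each of the $K+N$ coordinates of a label sum takes $O(d^2/\eps)$ values. This gives the running time.

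For the LP planner, weight one on each pair $(C_i,z_i^\circ)$ is feasible in \eqref{eq:lp}. So its value is at most $f(\gamma^\circ)+\eps$. Apply Lemma \ref{lem:round} to the pairs $(C,z_{iC})$ of an optimal solution. Its hypotheses hold because the shares are at most $\delta$, and $\delta(N+\log K)=O(\eps)$. Hence $f(\widehat\gamma)\le f(\gamma^\circ)+2\eps$, and the constraints and budgets are exceeded by $O(\eps)$. Lemmas \ref{lem:budget}(b) and \ref{lem:flow} again bound the distance. The program has $d\cdot O(dp/\eps)^p$ blocks of polynomial size.
\end{proof}

\subsection{Convergence time bound}

The next lemma transfers policies between the true system and the sampled one. Its proof is in the appendix.

\begin{lemma}\label{lem:sample}
With probability at least $1-\eps$, the following holds after Step 1. For every policy of either the true or the sampled system, the other system has a policy such that the $\ell_1$ distance between the means, plus the $\ell_1$ distance between the share vectors, is at most $\eps$.
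\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the algorithm satisfies
\[
\E[\err(\overline x_T)]=O(\eps)\qquad\text{for all }T\ge\frac n\eps=O\Big(\frac{dp+\ln(1/\eps)}{\eps^3}\Big)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] It uses the LP planner, which takes time $(dp/\eps)^{O(p)}$, and some optimal policy has all shares at most $\eps/(N+\ln(1/\eps))$.
\item[(b)] It uses the DP planner, which takes time $(dp/\eps)^{O(p+N+1/\sqrt\eps)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Failure of the event in Lemma \ref{lem:sample} contributes at most $2\eps$ to the expected error. Condition on a sample for which the event holds, and let $\gamma^*$ be the mean of an optimal policy. There is $\gamma^\circ\in\widehat\Gamma$ with $\|\gamma^\circ-\gamma^*\|_1\le\eps$.

In case (a) we can also require shares at most $\delta$. If a user has share $\sigma>\delta$ under the policy given by the lemma, cancel each of its services with probability $1-\delta/\sigma$. This moves the mean by at most $\sigma-\delta$, which is at most the difference between the user's two shares. So the total distance to $\gamma^*$ remains at most $\eps$.

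Since $\mathbf A\gamma^\circ\le\mathbf b'$, Theorem \ref{thm:plan} applies. Together with Lemma \ref{lem:sample}, it gives
\begin{equation}\label{eq:target}
\err(\widehat\gamma)\le\eta+\eps,\qquad\dist(\widehat\gamma,\Gamma)\le\eta+\eps .
\end{equation}
We may assume $\eta\le1$, since otherwise the claim follows from $\err(\overline x_T)\le2$. Then $\|x_t-\widehat\gamma\|_2\le\|x_t-\widehat\gamma\|_1\le3$.

Clipping is a Euclidean projection. Hence, for every $w\in[-1,1]^{dp}$,
\[
\|\mathbf Q(t+1)-Vw\|_2^2\le\|\mathbf Q(t)-Vw\|_2^2+2\dotp{\mathbf Q(t)-Vw}{x_t-\widehat\gamma}+9 .
\]
Sum over $t=n,\dots,T-1$ and maximize over $w$:
\[
\Big\|\sum_{t=n}^{T-1}(x_t-\widehat\gamma)\Big\|_1\le\frac{Vdp}2+\frac{9T}{2V}+\frac1V\sum_{t=n}^{T-1}\dotp{\mathbf Q(t)}{x_t-\widehat\gamma}.
\]
Let $\mathcal H_t$ be the history before slot $t$. Since $S[t]$ is independent of it,
\[
\E\big[\dotp{\mathbf Q(t)}{x_t-\widehat\gamma}\mid\mathcal H_t\big]=\min_{\gamma\in\Gamma}\dotp{\mathbf Q(t)}{\gamma-\widehat\gamma}\le V\dist(\widehat\gamma,\Gamma).
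\]
Adding the first $n$ slots, we obtain for $T\ge n/\eps$
\[
\E\big[\|\overline x_T-\widehat\gamma\|_1\mid\mathcal H_n\big]\le\frac{3n}T+\frac{dp}{2\eps T}+\frac{9\eps}2+\dist(\widehat\gamma,\Gamma)\le\eta+9\eps .
\]
By \eqref{eq:target} and the Lipschitz property of $\err$, the unconditional expected error is at most $2\eta+12\eps$.
\end{proof}

\subsection{Discontinuous utilities and several users per slot}\label{sec:ext}

Step utilities, which model admission control, are not Lipschitz. The multiplicative form of Lemma \ref{lem:budget} covers them.

\begin{corollary}
Consider an $n$-point system with $p=1$, nonnegative outcomes and $N=0$. Let $U_1,\dots,U_d$ be nondecreasing functions that can be evaluated in polynomial time. In time $(d/\eps)^{O(1/\sqrt\eps)}$ one can find $\widehat\gamma$ such that
\[
\sum_iU_i(\widehat\gamma^i)\ge\sup_{\gamma\in\widehat\Gamma}\sum_iU_i(\gamma^i)\qquad\text{and}\qquad\frac{\widehat\gamma}{1+O(\eps)}\in\widehat\Gamma .
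\]
\end{corollary}

\begin{proof}
Run the DP planner without cells, and measure load $k$ in units of $\eps B(\lambda_k)/d$. For each vector $c$, store a plan that maximizes $\gamma_z$ subject to the load bounds $c$, with cost $-U_i(\gamma_z)$. Accept total loads up to $(1+\eps)B(\lambda_k)$. Rounding up the loads of any policy gives an accepted choice in which no user has a smaller rate. This proves the first claim. By \eqref{eq:budget} with $\alpha=\eps$ and $\eta=0$, the returned plans divided by $(1+\eps)^2$ have excess zero. Apply Lemma \ref{lem:flow}.
\end{proof}

Now let the station serve up to $L$ users in each slot, with outcomes scaled so that $\|y\|_1\le1/L$. Decisions still lie in the unit $\ell_1$ ball. The following theorem is proved in the appendix.

\begin{theorem}\label{thm:multi}
For fixed $\eps$, $p$ and $N$, there is a planner that achieves \eqref{eq:acc} with $\eta=O(\eps)$ in polynomial time, uniformly over $1\le L\le d$. With this planner, the algorithm has the error and convergence time of Theorem \ref{thm:main}.
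\end{theorem}

\section{Converse bounds}

In this section all channels are ON/OFF, $N=0$, and $f_i=-U_i$. Every $U_i$ is nondecreasing, $1$-Lipschitz, piecewise linear, and either convex or concave. Such functions are sigmoidal in the sense of \cite{ub}. Write $\Phi(h)=1-e^{-h}$. If the users are independent and user $i$ is ON with probability $\Phi(h_i)$, then every $\gamma\in\Gamma$ and every set $I$ of users satisfy
\begin{equation}\label{eq:onoff}
\sum_{i\in I}\gamma^i\le\Phi\Big(\sum_{i\in I}h_i\Big).
\end{equation}
Equality holds if a user of $I$ is served whenever one is ON.

\subsection{Computation time}

By \eqref{eq:acc}, both planners estimate the optimal value of an $n$-point system with $N=0$ to within $O(\eps)$, under their respective hypotheses. We show that neither can be improved much.

We use two known results. First, the exponential time hypothesis (ETH) implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ \cite{ipz}. Second, the quasi-linear PCP theorem \cite{dinur} and the reduction in \cite{py} give a constant $\kappa>0$ and an integer $D$ with the following property. A 3-CNF formula with $M$ clauses can be mapped in polynomial time to one with $M(\log M)^{O(1)}$ clauses, in which each variable occurs in at least one and at most $D$ clauses. Satisfiable formulas stay satisfiable. For the others, every assignment violates at least a fraction $\kappa$ of the new clauses.

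\begin{theorem}\label{thm:hard}
Fix $\xi\in(0,1/2)$, and let the channel laws be given as input.
\begin{itemize}
\item[(a)] For independent channels that are ON with probability $O(1/d)$, it is NP-hard to estimate $f^*$ to within $d^{-1-\xi}$.
\item[(b)] For the same systems, ETH implies that $f^*$ cannot be estimated to within a given $\eps$ in time $(d/\eps)^{O(\eps^{-1/2+\xi})}$.
\item[(c)] For correlated channels, it is NP-hard to estimate $f^*$ to within some absolute constant $\eps_0>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a formula produced by the reduction above, and number its literals $1,\dots,m$, two per variable. We encode it as a load balancing problem, using a gadget similar to that of \cite{eks}, with priority classes as the machines.

\emph{The system.} Fix an integer $r\ge1$, and let $u=-\ln(1-\frac1{rm})\in[\frac1{rm},\frac2{rm}]$. A user of \emph{size} $\sigma$ is ON with probability $\Phi(\sigma u)$. There are classes $1,\dots,m+1$. The following users are called \emph{jobs}, and each has a set of allowed classes:
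\begin{itemize}
\item for each variable, a job of size $D$, allowed in the classes of its two literals;
\item for each clause, a job of size $1$, allowed in the classes of its literals;
\item for each $k\le m$, $D$ filler jobs of size $1$, allowed in classes $k$ and $m+1$.
\end{itemize}
For each $k\le m$ there are also $r$ users of size $1$, called \emph{$k$-spacers}. Thus $d=\Theta(rm)$, all ON probabilities are $O(1/d)$, and the system is an $(rm)^D$-point system. For $k\le m$ put
\[
t_k=(kD+(k-1)r)u,\qquad R_k=e^{-t_k}-e^{-t_k-ru},\qquad\mu_k=\tfrac12\big(e^{-t_k}+e^{-t_k-ru}\big).
\]
For $k\le m+1$ put $w_k=(m+1-k)/m$ and $\beta_k=\frac1m\sum_{l=k}^m\mu_l$. The utilities of a job of size $\sigma$ and of a $k$-spacer are, respectively,
\[
\max_{k\text{ allowed}}\{w_k\gamma-\sigma u\beta_k\},\qquad
\min\{w_k(\gamma-R_k/r),\ w_{k+1}(\gamma-R_k/r)\}.
\]

Suppose that we select one affine piece for each user. For a job, this means an allowed class. For all $k$-spacers, it means the slope $w_{k+1}+\theta_k/m$ with $\theta_k\in\{0,1\}$. Let $kD+\ell_k$ be the total size of the jobs in classes $1,\dots,k$, with $\ell_0=0$. Let $I_k$ be the set of users whose slope is at least $w_k$. Its total size times $u$ is $t_k+\theta_kru+\ell_ku$. Summation by parts shows that the selected pieces add up to
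\begin{equation}\label{eq:pieces}
\frac1m\sum_{k=1}^m\Big[\sum_{i\in I_k}\gamma^i-\mu_k(kD+\ell_k)u-\theta_kR_k\Big]-\sum_{k=1}^mw_{k+1}R_k .
\end{equation}
Define
\[
v^*=\frac1m\sum_{k=1}^m\big[\Phi(t_k)-\mu_kkDu\big]-\sum_{k=1}^mw_{k+1}R_k .
\]

\emph{Satisfiable formulas.} Put each variable job in the class of its false literal, and each clause job in the class of a true literal. Use fillers to bring every class $k\le m$ to size exactly $D$, and put the other fillers in class $m+1$. Then all $\ell_k$ vanish. Serve by strict priority in the order class $1$, $1$-spacers, class $2$, $2$-spacers, and so on, breaking ties uniformly. Each $k$-spacer receives rate $R_k/r$, where its two pieces agree. Take all $\theta_k=0$. Each $I_k$ is then an initial segment of the priority order, so \eqref{eq:pieces} equals $v^*$. Hence the optimal utility is at least $v^*$.

\emph{Unsatisfiable formulas.} Take any $\gamma\in\Gamma$. Select for each job a piece that attains its maximum, and set $\theta_k=1$ exactly when $\ell_k>0$. The utility of $\gamma$ is at most \eqref{eq:pieces}. By \eqref{eq:onoff} and the concavity of $\Phi$,
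\[
\sum_{i\in I_k}\gamma^i\le\Phi(t_k)+\theta_kR_k+e^{-t_k-\theta_kru}\,\ell_ku .
\]
Our choice of $\theta_k$ gives $(e^{-t_k-\theta_kru}-\mu_k)\ell_k=-R_k|\ell_k|/2$. So the utility is at most
\[
v^*-\frac u{2m}\sum_kR_k|\ell_k| .
\]
Here $R_k=\Omega(1/m)$, because $t_k\le2D+2$ and $ru\ge1/m$. Declare a literal false if its class holds its variable job, and true otherwise. The job of each violated clause lies in a class that already holds a job of size $D$. The formula has at least $m/6$ clauses, so
\[
\frac{\kappa m}6\le\sum_k(\ell_k-\ell_{k-1})_+\le2\sum_k|\ell_k| .
\]
Hence the optimal utility is at most $v^*-\Omega(1/(rm^2))$. Rounding the intercepts and $v^*$ to polynomially many bits preserves this gap.

For (a), take $r=m^{\lceil2/\xi\rceil}$. The gap is $\Omega(1/(dm))=\Omega(d^{-1-\xi/2})$. For (b), take $r=1$ and let $\eps$ be a small constant times $m^{-2}$. The assumed algorithm would decide satisfiability in time $2^{O(m^{1-2\xi}\log m)}=2^{o(M)}$.

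For (c), take a cubic graph on the $d$ users. In each slot draw a uniform edge and switch ON its two endpoints. Each edge has probability $q=2/(3d)$. Let $U_i(\gamma)=(\gamma-5q/2)_+$. A user receives rate at most $3q$, and two adjacent users together receive at most $5q$. So the users of positive utility form an independent set, and each has utility at most $q/2$. Conversely, all users of an independent set can receive rate $3q$. The optimal utility is therefore the independence number divided by $3d$. The independence number of a cubic graph is at least $d/4$, and it is NP-hard to approximate within some constant factor \cite{ak}.
\end{proof}

Under the randomized versions of the two complexity hypotheses, these bounds also apply to the total work of an online scheduler. Indeed, $\dist(\overline x_T,\Gamma)$ is at most the uniform deviation $Z$ in the proof of Lemma \ref{lem:sample}, taken for the original system over $T$ slots. Its mean is $O(\eps)$ for $T\ge d/\eps^2$. So simulating an $\eps$-near globally optimal algorithm estimates $f^*$ with mean error $O(\eps)$.

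\subsection{Convergence time}

The last theorem allows unlimited computation. Identifying the right users takes $d/\eps^2$ slots. With a non-convex cost, a constant fraction of those slots is wasted, and diluting the waste takes a further factor $1/\eps$.

\begin{theorem}\label{thm:time}
There are absolute constants $c,\eps_1>0$ with the following property. For all $d\ge4$ and $\eps\le\eps_1$, there are a utility $U$, common to all users, and a time $T\ge cd/\eps^3$, such that every statistics-unaware algorithm has $\E[\err(\overline x_T)]>\eps$ on some system of independent ON/OFF channels.
\end{theorem}

\begin{proof}
We may assume that $d$ is even, by keeping one user always OFF. Let $\Delta=2000\eps\le1/2$. Pair up the users, and form a set $G$ by choosing one user from each pair, independently and uniformly. User $i$ is ON with probability $\Phi(h_i)$, where $h_i=(1+\Delta)/d$ for $i\in G$ and $h_i=(1-\Delta)/d$ otherwise. Set
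\[
\beta=\frac{e^{-(1+\Delta)/2}}d\ge\frac1{3d},\qquad U(\gamma)=(\gamma-\beta)_+,\qquad
\tau=\Big\lfloor\frac d{64\Delta^2}\Big\rfloor,\qquad T=\Big\lceil\frac{6\tau}\Delta\Big\rceil .
\]
Expectations below include the choice of $G$.

For a set $I$ of users, let $v(I)=\Phi(\sum_{i\in I}h_i)-\beta|I|$. The optimal utility is at least $v(G)$. The tangent to $\Phi$ at $\sum_{i\in G}h_i=(1+\Delta)/2$ has slope $d\beta$, and therefore
\[
v(I)\le v(G)-\beta\Delta\,|I\triangle G| .
\]
Now let $I=\{i:\overline x_T^i>\beta\}$. Let $W$ count the slots $t<T$ in which a user of $I$ is ON but no user of $I$ is served. The realized utility equals the fraction of slots in which a user of $I$ is ON, minus $W/T$, minus $\beta|I|$. By Hoeffding's maximal inequality over the $2^d$ sets, that fraction exceeds $\Phi(\sum_{i\in I}h_i)$ by at most $\sqrt{d/T}$ in expectation. Thus
\begin{equation}\label{eq:regret}
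\E[\err(\overline x_T)]\ge\beta\Delta\,\E|I\triangle G|+\frac{\E W}T-\sqrt{\frac dT}.
\end{equation}

Call a slot $t<\tau$ a \emph{mistake} if exactly two users are ON, exactly one of them is in $G$, and that one is not served. Fix $G$ and users $i\in G$, $j\notin G$ from different pairs. Let $G'$ result from reversing the choices in both pairs. An ON indicator is a function of a Poisson variable, and the relative entropy between Poisson laws of means $h$ and $h'$ is at most $(h-h')^2/h'$. Four users change, so the histories under $G$ and $G'$ have relative entropy at most $32\tau\Delta^2/d\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under both $G$ and $G'$, the probability that exactly $i$ and $j$ are ON in slot $t$ is
\[
e^{-1}(e^{h_i}-1)(e^{h_j}-1)\ge\frac1{4d^2}.
\]
Given this event, the mistake probabilities under $G$ and $G'$ add up to at least $1/2$, since serving $i$ is a mistake under $G'$ and not serving $i$ is one under $G$. The map $(G,i,j)\mapsto(G',j,i)$ is an involution, and each $G$ admits $\frac d2(\frac d2-1)\ge d^2/8$ choices of $(i,j)$. Hence each slot $t<\tau$ is a mistake with probability at least $1/128$.

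A mistake is counted by $W$ unless one of its two users lies in $I\triangle G$. Let $Y_i$ be the number of slots $t<\tau$ in which user $i$ is ON. Given $G$, its mean and variance are at most $2\tau/d$. Therefore
\[
\E\sum_{i\in I\triangle G}Y_i\le\frac{2\tau}d\,\E|I\triangle G|+\sum_i\E\big|Y_i-\E[Y_i\mid G]\big|\le\frac{2\tau}d\,\E|I\triangle G|+\sqrt{2\tau d}.
\]
Since $2\tau/(dT)\le\beta\Delta$, substitution into \eqref{eq:regret} gives
\[
\E[\err(\overline x_T)]\ge\frac{\tau/128-\sqrt{2\tau d}}T-\sqrt{\frac dT}\ge\frac\Delta{896}-O(\Delta^{3/2}).
\]
This exceeds $\eps$ when $\eps_1$ is small. So the same is true for some fixed $G$, and $T=\Theta(d/\eps^3)$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Products of empirical marginals are a standard tool in learning auctions \cite{ghtz}. We analyze them with Hoeffding's averaging argument \cite{hoeffding}.

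Replace each outcome $y$ by $(y,1)/2$. Decisions stay in the unit $\ell_1$ ball, and the mean of a policy now records its shares as well. It suffices to show that the two enlarged capacity regions are within Hausdorff distance $\eps/2$.

For $w\in[-1,1]^{d(p+1)}$, let $\psi_w(\mathbf s)=\max_{x\in\mathcal X_{\mathbf s}}\dotp wx\in[0,1]$. The support function of a capacity region is the mean of $\psi_w$. So the Hausdorff distance is the supremum over $w$ of the absolute difference between the means of $\psi_w$ in the two systems. Let
\[
Z=\sup_w\Big|\frac1n\sum_{t<n}\psi_w(S[t])-\E\psi_w(S[0])\Big| .
\]
The map $w\mapsto\psi_w(\mathbf s)$ is $1$-Lipschitz in $\ell_\infty$, and the cube has a $v$-net of size at most $(3/v)^{d(p+1)}$ for $v\le1$. Dudley's entropy bound and the bounded differences inequality \cite{blm} give
\[
\E Z=O\big(\sqrt{dp/n}\big),\qquad\E e^{\theta(Z-\E Z)}\le e^{\theta^2/(8n)}\quad(\theta\ge0).
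\]

For $\tau\in\{0,\dots,n-1\}^d$, let $Z_\tau$ be the same statistic for the shifted sample $(S_i[(t+\tau_i)\bmod n])_{i\le d}$, $t<n$. Since the users are independent, $Z_\tau$ has the law of $Z$. The state law of the sampled system is the average over $\tau$ of the empirical laws of the shifted samples. So the Hausdorff distance is at most the average of the $Z_\tau$. By Jensen's inequality, this average obeys the same exponential moment bound. It therefore exceeds $\E Z+\eps/4$ with probability at most $e^{-n\eps^2/8}$. For large $C_0$ we have $\E Z\le\eps/4$ and $e^{-n\eps^2/8}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Assume that $1/\eps$ is an integer. In the network of Lemma \ref{lem:flow}, give the middle arcs capacity $n^{-d}$ and the sink arcs capacity $Ln^{-d}$. A vector in $[0,1]^d$ with sum at most $L$ is a mixture of indicators of sets of size at most $L$, so flows are again service rules. The lemma then holds with excess
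\[
\mathcal E_L=\max_{E_1,\dots,E_d}\Big\{\sum_i\nu_{z_i}(E_i)-\E\min\{L,X\}\Big\},\qquad X=\sum_i\mathbf 1\{S_i\in E_i\},
\]
and with distance at most $\mathcal E_L/L$.

We construct polynomially many \emph{families} of conditions. Each has restrictions on individual plans and at most $1+\eps^{-2}$ additive budgets, all expressible by linear programs. We need two properties:
\begin{itemize}
\item[(i)] the plans of every policy satisfy some family;
\item[(ii)] plans that satisfy a family, up to $\eps$ in each budget, have $\mathcal E_L=O(\eps L)$.
\end{itemize}
Running the DP planner on every family and keeping the cheapest result then gives \eqref{eq:acc}. The sampling and tracking arguments, with shares omitted, use only independence and $\|x_t\|_1\le1$. So the theorem follows.

\emph{Case $L\ge\eps^{-2}$.} Use the single budget $\sum_i\nu_{z_i}([n])\le L$, which gives (i). If $\E X\le L$, then
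\[
\E\min\{L,X\}\ge\E X-\E|X-\E X|\ge\E X-\sqrt L .
\]
If $\E X>L$, thinning $X$ to mean $L$ gives the lower bound $L-\sqrt L$. Also $\sum_i\nu_{z_i}(E_i)\le\min\{L+\eps,\E X\}$. Since $\sqrt L\le\eps L$, property (ii) follows.

\emph{Case $L<\eps^{-2}$.} Let $q$ range over the multiples of $\eps^5$ in $[0,1]$, and let $\lambda$ range over the multiples of $\eps^2$ in $[0,1]$. A family is specified by a set $J$ of at most $L/\eps^4$ users, and by numbers $R_i(q)$ and $C(\lambda)$ that are multiples of $\eps^5$ in $[0,L]$. Its conditions are
\[
\max_{|E|\le qn}\nu_{z_i}(E)\le R_i(q)\quad(i\in J),\qquad
\sum_{i\notin J}\frac1n\sum_s(\rho_{z_i}(s)-\lambda)_+\le C(\lambda).
\]
For fixed $\eps$ there are polynomially many families. Let $\Psi(\mathbf q,h)$ be the mean of $\min\{L,X'\}$, where $X'$ is a sum of independent Bernoulli variables with means $q_i$, $i\in J$, and an independent Poisson variable with mean $h$. Keep a family only if
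\begin{equation}\label{eq:test}
\sum_{i\in J}R_i(q_i)+\min_\lambda\{C(\lambda)+\lambda h\}\le\Psi(\mathbf q,h)+6\eps L
\end{equation}
for all grid vectors $\mathbf q$ and all $h\in\{0,1/n,\dots,d\}$, with $\Psi$ evaluated to accuracy $\eps$. This test takes polynomial time.

We use two standard facts about a sum of independent Bernoulli variables with means $q_i$. It is dominated in the convex order by a Poisson variable of the same mean, and the two can be coupled with mean absolute difference at most $\sum_iq_i^2$.

For (ii), take any sets $E_i$. For $i\in J$, let $q_i$ be $|E_i|/n$ rounded up to the grid, and let $h=\sum_{i\notin J}|E_i|/n$. Then $\sum_i\nu_{z_i}(E_i)$ is at most the left side of \eqref{eq:test} plus $\eps$. The convex order gives $\Psi(\mathbf q,h)\le\E\min\{L,X\}+|J|\eps^5$. Hence $\mathcal E_L=O(\eps L)$.

For (i), take the plans of a policy, and let $J$ be the set of users with share above $\eps^4$. The shares sum to at most $L$, so $|J|\le L/\eps^4$. Let $R_i(q)$ and $C(\lambda)$ be the exact values of the left sides of the conditions. Rounding them up adds at most $2\eps L$ to \eqref{eq:test}. So it suffices to prove \eqref{eq:test} for the exact values, with $3\eps L$ in place of $6\eps L$.

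If $h\ge L/\eps$, the choice $\lambda=0$ bounds the left side by $L$. Splitting the Poisson variable into $L$ equal parts gives $\Psi\ge L(1-e^{-h/L})\ge L-\eps L$.

Now let $h<L/\eps$. For $i\in J$, let $E_i$ attain $R_i(q_i)$. Let the sets $E_i$, $i\notin J$, together select the $nh$ largest of the numbers $\rho_{z_i}(s)$ with $i\notin J$, or all of them if there are fewer. Let $\lambda^*$ be the largest unselected number, or zero if there is none. Then
\[
C(\lambda^*)+\lambda^*h=\sum_{i\notin J}\nu_{z_i}(E_i).
\]
Rounding $\lambda^*$ up to the grid costs at most $\eps^2h\le\eps L$. Next, empty every set $E_i$, $i\notin J$, with $|E_i|/n>\eps^2$. There are at most $L/\eps^3$ of them, and each contributes at most $\eps^4$, so this costs at most $\eps L$. Since $\mathcal E_L=0$, the remaining sets satisfy
\[
\sum_i\nu_{z_i}(E_i)\le\E\min\{L,X\}\le\Psi(\mathbf q,h)+\eps^2h\le\Psi(\mathbf q,h)+\eps L,
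\]
where the second step uses the Poisson coupling and the monotonicity of $\Psi$. This proves (i).
\end{proof}

\end{document}
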